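\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vr}{V_{\rm rough}}
\newcommand{\Vs}{V_{\rm smooth}}
\allowdisplaybreaks

\begin{document}

\title{Exact Minimax Risk under Complex Missing Covariates\\ in the Additive Partially Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clinical records often lack different covariates for different subjects. For the additive partially linear model with such data, Zhan, Li and Zhang proved that an imputation estimator is consistent. We go from consistency to the exact asymptotic minimax risk. Every pair of covariates must be observed together with positive probability, but no record need be complete. A pairwise estimator first gives the optimal rate for the nonlinear components and root-$n$ normality for the coefficients, with no smoothness of the design. We then find the Pinsker constant for a nonlinear component of smoothness $s>1/2$ when covariates are missing completely at random. It takes one of two values, according to whether the unknown density of the covariates and the error has smoothness at least $s$, or below $s$, in the one covariate concerned. For complete data with homoscedastic Gaussian errors the two values agree. With missing covariates their ratio can be arbitrarily large. A single estimator attains both, without knowing the smoothness, the error law or which case holds.
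\end{abstract}

\noindent\textbf{\textit{Key words---}} missing covariates, partially linear regression, Pinsker constant, oracle property, aggregation

\section{Introduction}

The additive partially linear model lets some covariates act linearly and the others through unspecified univariate functions. It has interpretable coefficients and one-dimensional rates of convergence \cite{Stone,Robinson}. With complete data its theory is very precise. The minimax risk over a Sobolev ball is known together with its constant \cite{Pinsker}, and an additive component can be estimated with the same constant as if the other components were known \cite{HKM,Wahl}.

Much less is known when covariates are missing. Liang et al.\ (2004) \cite{Liang} treated missingness in the linear part, and Lin et al.\ (2021) \cite{Lin} treated individual-specific patterns in linear regression. For finite-dimensional targets, the efficiency theory of Robins et al.\ (1994) \cite{RRZ} has been developed for nonmonotone patterns by Berrett (2024) \cite{Berrett} and Xu et al.\ (2025) \cite{Xu}. Risebrow and Berrett (2026) \cite{Risebrow} study minimax rates in semi-supervised linear regression.

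Zhan et al.\ (2022) \cite{Zhan} allowed arbitrary patterns in both parts of the model. Their method, PRIME, fills in missing spline terms by multivariate kernel smoothing. Their main theorem says that the fitted coefficient vector approaches an infeasible oracle vector in probability. It gives no rate, and their normal limit concerns only the oracle. It assumes twice differentiable densities and conditional means, and components of smoothness above $3/2$. Moreover, a PRIME donor must have strictly more observed covariates than the recipient. If no record is complete, as in Table \ref{tab}, a maximal pattern has no donors. The behaviour of the nonlinear part is left open in \cite{Zhan}.

\begin{table}[h]
\centering
\caption{Patterns covered by our results. No record is complete.}\label{tab}
\begin{tabular}{c|c|cc|cc}
\hline
Pattern&$Y$&$X_1$&$X_2$&$X_3$&$X_4$\\\hline
1&\checkmark&\checkmark&\checkmark&\checkmark&\\
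2&\checkmark&\checkmark&\checkmark&&\checkmark\\
3&\checkmark&\checkmark&&\checkmark&\checkmark\\\hline
\end{tabular}
\end{table}

The closest exact results are those of Efromovich. They cover a univariate predictor missing completely at random \cite{Ef11}, and a component of a heteroscedastic regression whose auxiliary covariates are observed \cite{Ef13}. Jiang \cite{Jiang} extends the latter to a missing response or predictor. We know of no exact constant when the covariates of the \emph{other} components are missing in general patterns. The difficulty is that these components can then no longer be subtracted from the response, even if they are known. Design smoothness also matters in the complete-data rates of Ferrere et al.\ (2026) \cite{Ferrere}, for a different reason: their function class is defined through the design density.

We propose Pairwise Estimation with Aggregated Refinement (PEAR), and obtain three results. First, its pairwise step strengthens the consistency in \cite{Zhan} to optimal rates and a normal limit for a feasible estimator (Theorem \ref{t1}). Second, we determine the exact local minimax risk for a nonlinear component and show that PEAR attains it adaptively (Theorem \ref{t2}, the main result). Third, we show that the constant jumps when the nuisance density becomes less smooth than the component, and that the jump is unbounded (Proposition \ref{p1}).

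Section 2 defines the method, and Section 3 states its asymptotic properties. Section 4 compares the two constants, and Section 5 concludes. All proofs are in the supporting information that follows.

\section{Pairwise Estimation with Aggregated Refinement (PEAR)}

\subsection{The pairwise step}

Let $R\subseteq\{1,\dots,p+q\}$ be the set of observed covariates. We see $n$ independent copies of $(Y,R,X_R)$, where
\begin{equation}\label{model}
Y=\alpha+\sum_{j=1}^p g_j(X_j)+\sum_{j=p+1}^{p+q}X_j\beta_j+\varepsilon,\qquad \int_0^1g_j=0\quad(j\le p).
\end{equation}
Put $Z^{(1)}=(X_1,\dots,X_p)^\top\in[0,1]^p$ and $Z^{(2)}=(X_{p+1},\dots,X_{p+q})^\top$. For $j>p$ write $g_j(x)=\beta_jx$. An unmarked norm is the $L_2$, Euclidean or operator norm, as appropriate.

Fix a degree $d\ge1$. Let $\Pi_L$ be the projection in $L_2[0,1]$ onto piecewise polynomials of degree at most $d$ on $L$ equal intervals, and put $K=\lceil\sqrt n/\log n\rceil$. For $j\le p$, let $\bm a_j$ be an orthonormal basis of the mean-zero functions in the range of $\Pi_K$. For $j>p$, let $\bm a_j(x)=x$.

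Let $\widehat\Cov_{jk}$ be the unbiased sample covariance over the subjects with $j,k\in R$, set to zero if there are fewer than two. Define
\[
\hat G_{jk}=\widehat\Cov_{jk}\{\bm a_j(X_j),\bm a_k(X_k)\},\qquad
\hat c_j=\widehat\Cov_{jj}\{\bm a_j(X_j),Y\},\qquad \check\gamma=\hat G^{-1}\hat c .
\]
We reset $\check\gamma$ to zero if $\hat G$ is singular or $\|\check\gamma\|>\sqrt n$. Put $\check g_j=\bm a_j^\top\check\gamma_j$, and let $\check\beta$ be the last $q$ coordinates of $\check\gamma$. This is a sieve version of the available-case estimator of Glasser (1964) \cite{Glasser}.

\subsection{The refinement}

We describe the refinement for $g_1$. Any other nonlinear component is handled by relabelling.

Split the sample into $\mathcal I_0$, of size $\lceil n/\log n\rceil$, and two further parts $\mathcal I_1,\mathcal I_2$ whose sizes differ by at most one. Apply the pairwise step to each part, with its own sample size, to get $\check g^{(0)},\check g^{(1)},\check g^{(2)}$. For $i\in\mathcal I_h$, $h=1,2$, and $k\in R_i$, put $\check z_{ik}=\check g_k^{(3-h)}(X_{ik})$. For a set $C\ni1$ and a polynomial $\phi(y,x_C,z_{C\setminus\{1\}})$, define the signed measure
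\[
H_{C,\phi}=\frac12\sum_{h=1}^2\frac1{n_{hC}}\sum_{i\in\mathcal I_h,\,R_i=C}
\phi\big(Y_i-\check z_{i1},X_{iC},\check z_{i,C\setminus\{1\}}\big)\,\mathsf D_{X_{i1}} .
\]
Here $\mathsf D_x$ is the unit mass at $x$, $n_{hC}$ counts the terms of the inner sum, and an empty sum contributes zero.

Put $m_0=0$ and $m_{j+1}=\lfloor m_j(1+1/\log n)\rfloor+1$. For each $j$ with $m_j\le\sqrt n$, let $B_j$ map a function or measure on $[0,1]$ to the part of its Fourier series with frequencies $m_j\le|m|<m_{j+1}$. Let $\mathcal L$ be the linear span of $1,x,\dots,x^d$ and of the images under all $B_j$ of the following:
\begin{itemize}
\item the functions $1,x,\dots,x^d$;
\item the function $\bar g=(\check g_1^{(1)}+\check g_1^{(2)})/2$;
\item the measures $H_{C,\phi}$, for all $C\ni1$ and all monomials $\phi$ of degree at most $\log n$.
\end{itemize}
The PEAR estimator is the $L_2[0,1]$ projection
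\[
\hat g_1=\Pi_{\mathcal L}\,\check g_1^{(0)} .
\]

\subsection{Computation}

Since $\dim\mathcal L=O\{(\log n)^{2(p+q)+2}\}$, the method needs only linear algebra of polynomial size when $p$ and $q$ are fixed. It involves no imputation and no bandwidth. Frequency blocks come from \cite{EP}, polynomial corrections of Fourier series from \cite{ES}, and cross-fitting from \cite{Schick}. Reaching Pinsker's constant by linear aggregation is an idea of \cite{Nem,RT}. Here aggregation also chooses the estimating function of each pattern.

\section{Asymptotic properties}

\subsection{Rates and asymptotic normality}

Let $\mathcal A^s(M)$ be the set of mean-zero $g$ with $\|g\|\le M$ and $\|g-\Pi_Lg\|\le ML^{-s}$ for all $L\geq 1$. For $s\le d+1$, every H\"older or Sobolev ball of order $s$ of mean-zero functions lies in such a set. Write $r_n=n^{-s/(2s+1)}$. Our assumptions are these.

\medskip\noindent
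(A1) $R\perp X$, $E\varepsilon=0$, $E(\varepsilon\mid X,R)=E(\varepsilon\mid R)$ and $E(\varepsilon^2\mid X,R)\le M$;\\
(A2) $\rho_{jk}=P(j,k\in R)>0$ for all $j,k$;\\
(A3) the density of $Z^{(1)}$ lies between two positive constants, $E(\|Z^{(2)}\|^4\mid Z^{(1)})\le M$, and $E\Var(Z^{(2)}\mid Z^{(1)})$ is positive definite;\\
(A4) $g_j\in\mathcal A^s(M)$ for $j\le p$, with $s>1/2$.

\medskip
Assumption (A1) lets missingness depend on the error. It holds, for example, in the homoscedastic Scenario 1 of \cite{Zhan}. Assumption (A2) cannot simply be dropped: if two Gaussian linear covariates are never seen together, their correlation is not identified, and $\beta$ in general changes with it. Relative to \cite{Zhan}, we remove all smoothness of the design and lower $3/2$ to $1/2$. We add the conditions on $\varepsilon$ given $(X,R)$ and a fourth moment, and we state the rank condition in centred form.

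Let $\dot\gamma$ collect $\beta$ and the coefficients of $\dot g_j=\Pi_Kg_j$, $j\le p$. Let $h(Z^{(1)})$ be the $L_2$ projection of $Z^{(2)}$ onto additive functions, including constants. Write
\[
\{\Var(Z^{(2)}-h)\}^{-1}(Z^{(2)}-h)=\sum_{j=1}^{p+q}u_j(X_j),\qquad Eu_j(X_j)=0 .
\]
With $g_k^c=g_k-Eg_k(X_k)$, define
\[
\psi=\sum_j\frac{1\{j\in R\}}{\rho_{jj}}\Big[u_j\{Y-E(Y\mid j\in R)\}-\Cov(u_j,Y)\Big]
-\sum_{j,k}\frac{1\{j,k\in R\}}{\rho_{jk}}\big[u_jg_k^c-E(u_jg_k^c)\big].
\]

\begin{theorem}\label{t1}
Assume (A1)--(A4).
\begin{enumerate}
\item[(i)] $\|\check\gamma-\dot\gamma\|=O_p(\sqrt{K/n}+K^{-s})=o_p(1)$.
\item[(ii)] If $L\asymp n^{1/(2s+1)}$, then $\|\Pi_L\check g_j-g_j\|=O_p(r_n)$ for $j\le p$.
\item[(iii)] If $s>1$, then $\sqrt n(\check\beta-\beta)\to N(0,E\psi\psi^\top)$ in distribution.
\end{enumerate}
\end{theorem}

\subsection{The exact minimax risk}

Fix $1/2<s<d$ and $Q>0$, and put $s_0=\min(s,1)$. Let $\mathcal S^s(Q)$ consist of the functions $P+v$, where $P$ and $v$ have mean zero, $P$ is a polynomial of degree at most $d$ with $\|P\|\le M$, and the Fourier coefficients of $v$ satisfy
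\[
\sum_{m\in\mathbb Z}|2\pi m|^{2s}|v_m|^2\le Q .
\]
For integer $s$, this class contains every mean-zero $g$ with $\|g^{(s)}\|^2\le Q$ and $\|g\|\le M-\sqrt Q$, periodic or not.

For $t=r+\kappa$, with $r$ a nonnegative integer and $0<\kappa\le1$, let $\|\cdot\|_{C^t}$ be the sum of the supremum norms of the derivatives of orders $0,\dots,r$ and the $\kappa$-H\"older constant of the $r$th. For $t=0$ it is the supremum norm. For a function $a(x,e)$ put
\[
\|a\|_t=\sup_{x_{-1},e}\|a(\cdot,x_{-1},e)\|_{C^t}.
\]
This measures smoothness in $x_1$ only.

Let $\nu=\otimes_k\nu_k$, where $\nu_k$ is Lebesgue measure on $[0,1]$ for $k\le p$, and is a nondegenerate probability measure with compact support for $k>p$. Put $\rho_C=P(R=C)$ and $\mathcal C=\{C\ni1:\rho_C>0\}$. The risk is local in the nuisance parameters. Their centre consists of components $g_k^0$, $k\ge2$, and a density $f^0(x,e)$ of $(X,\varepsilon)$ with respect to $\nu\otimes de$.

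\medskip\noindent
(B1) $R\perp(X,\varepsilon)$, and (A2) holds;\\
(B2) $\int ef^0(x,e)\,de=0$, and $f^0$ is bounded away from zero on bounded sets of $e$, uniformly in $x$. For some $t_0\ge0$, $\|f^0(\cdot,x_{-1},e)\|_{C^{t_0}}\le Me^{-|e|/M}$. Also $f^0$ is absolutely continuous in $e$, and $\ell=-\partial_e\log f^0$ satisfies $E(\ell^2\mid X)\le M$;\\
(B3) $g_k^0\in\mathcal A^{s_0}(M)$ for $2\le k\le p$. If some maximal member of $\mathcal C$ omits $k$, then $g_k^0\ne0$.

\medskip
Assumption (B2) allows heteroscedastic, non-Gaussian errors and discrete linear covariates. The second part of (B3) is vacuous when complete records occur. It is used only for the upper bound in the rough case.

For $0\le t\le t_0$ and $0<\delta\le1/2$, let $\mathcal P_t(\delta)$ be the set of models (\ref{model}) in which
\begin{itemize}
\item $g_1\in\mathcal S^s(Q)$, $|\alpha|\le M$, and $g_k\in\mathcal A^{s_0}(M)$ for $2\le k\le p$;
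\item $\|g_k-g_k^0\|_\infty\le\delta$ for all $k\ge2$, the norm being that of $L_\infty(\nu_k)$;
\item $(X,\varepsilon)$ has a density $f=f^0(1+a)$ with $\|a\|_t\le\delta$, and $E(\varepsilon\mid X)=0$.
\end{itemize}

We now define the two variances, taking expectations at the centre. Let $f_1$ be the density of $X_1$, and put
\[
U=Y-\alpha-g_1(X_1),\qquad O_C=(U,X_C),\qquad \ell_C=E(\ell\mid O_C).
\]
Let $\mathcal N=\{a\in L_2:E(a\mid X_1)=0,\ E(a\varepsilon\mid X)=0\}$. Let $\mathcal N_0$ consist of those $a\in\mathcal N$ for which $\|a\|_{t_0}$ and $\sup|\partial_ea|$ are finite. For $a\in\mathcal N$ put
\[
I_a(x)=f_1(x)\sum_{C\in\mathcal C}\rho_C\,E\big[\{E(\ell+a\mid O_C)\}^2\mid X_1=x\big].
\]
Call a square-integrable family $(\phi_C(O_C))_{C\in\mathcal C}$ \emph{feasible} if, for some function $w$,
\begin{equation}\label{feas}
\sum_{C\in\mathcal C}\phi_C(O_C)=w(X)\,\varepsilon,\qquad f_1(X_1)\,E\{w(X)\mid X_1\}=1 .
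\end{equation}
Define
\[
\Vs=\int_0^1\frac{dx}{I_0(x)},\qquad
\Vr=\inf_{\phi\text{ feasible}}\ \sum_{C\in\mathcal C}\frac{E\phi_C^2}{\rho_C}.
\]
The first is an integrated inverse Fisher information, as in \cite{Ef96}. The second is a penalised ANOVA problem like that of \cite{Berrett}, except that the function $w(X)\varepsilon$ being decomposed is also optimised, and no complete pattern need be available.

\begin{lemma}\label{dual}
Under (B1)--(B3), there is $c_0>0$ with $I_a\ge c_0$ almost everywhere for all $a\in\mathcal N$, and
\[
\Vr=\sup_{a\in\mathcal N_0}\int_0^1\frac{dx}{I_a(x)}.
\]
Hence $0<\Vs\le\Vr<\infty$. The two are equal if and only if $\sum_C\rho_C\ell_C=w(X)\varepsilon$ for some $w$.
\end{lemma}

Call a family of polynomials $\phi_C(y,x_C,z_{C\setminus\{1\}})$ \emph{exact} if, for some polynomial $W$,
\[
\sum_{C\in\mathcal C}\phi_C=W(x,z)\Big(y-\sum_{k\ge2}z_k\Big).
\]

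\begin{lemma}\label{poly}
Under (B1)--(B3), every feasible family is a limit, in $L_2$ at the centre, of exact families evaluated at $y=U$, $x=X$ and $z_k=g_k^0(X_k)$.
\end{lemma}

\begin{lemma}\label{pilot}
Assume (B1)--(B3), and let $\Delta_k=\check g_k-g_k$ be the error of the pairwise step on $n$ subjects. The following hold uniformly over $\mathcal P_0(1/2)$.
\begin{enumerate}
\item[(a)] $E\|T\Delta_k\|^2\lesssim\|T\|_{\rm HS}^2/n+\|T\|^2K^{-2s_0}$ for every fixed Hilbert--Schmidt operator $T$ on $L_2(\nu_k)$.
\item[(b)] Outside an event of probability $O(n^{-2})$, $\|\Delta_k\|_\infty\lesssim n^{-1/4}+K^{1/2-s_0}$ and $\|\Delta_k^2\|\lesssim K^{-s_0}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{t2}
Assume (B1)--(B3) and $0\le t\le t_0$. Put $V=\Vr$ if $t<s$, and $V=\Vs$ if $t\ge s$ and $t_0>s$. Let
\[
\Gamma(V)=\{(2s+1)Q\}^{\frac1{2s+1}}\Big\{\frac{sV}{\pi(s+1)}\Big\}^{\frac{2s}{2s+1}} .
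\]
In either case, for every $\delta\in(0,1/2]$,
\begin{equation}\label{low}
\liminf_{n\to\infty}\ n^{\frac{2s}{2s+1}}\inf_{\tilde g}\sup_{\mathcal P_t(\delta)}E\|\tilde g-g_1\|^2\ \ge\ \Gamma(V),
\end{equation}
where the infimum is over all estimators. The PEAR estimator satisfies
\begin{equation}\label{up}
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ n^{\frac{2s}{2s+1}}\sup_{\mathcal P_t(\delta)}E\|\hat g_1-g_1\|^2\ =\ \Gamma(V).
\end{equation}
\end{theorem}

Lemma \ref{dual} supplies the least favourable perturbations of the density. Lemma \ref{poly} supplies estimating functions that stay exactly unbiased when the other components move away from the centre. Lemma \ref{pilot} makes the estimation of those components negligible. PEAR uses none of $s,Q,t,f^0,g_k^0,\rho_C$, so Theorem \ref{t2} is adaptive in all of them.

\begin{remark}
The proof of (\ref{low}) with $\Vs$ keeps all nuisance parameters fixed. Thus $\Gamma(\Vs)$ is also the constant of an oracle who knows them. Smoothness in the single coordinate $x_1$ is enough to match this oracle, whatever the values of $p$ and $q$. When $t<s$, the density can oscillate at the frequencies that determine the risk and imitate part of $g_1$. The proof of (\ref{low}) with $\Vr$ still keeps the other components fixed, so knowing them does not help.
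\end{remark}

\section{Comparison of the two constants}

Without missing data, the best $w$ in (\ref{feas}) is proportional, given $X_1$, to $\sigma^{-2}(X)=1/E(\varepsilon^2\mid X)$. Then $\Vr=\int[f_1(x)E\{\sigma^{-2}(X)\mid X_1=x\}]^{-1}dx$, which is the quantity in \cite{Ef13}. For Gaussian errors it equals $\Vs$. Missing covariates destroy this agreement.

\begin{proposition}\label{p1}
Assume (B1)--(B3).
\begin{enumerate}
\item[(i)] Suppose that at the centre $\varepsilon$ is Gaussian and independent of $X$. Then $\Vr>\Vs$ if and only if some $C\in\mathcal C$ omits a covariate $k$ with $g_k^0\ne0$.
\item[(ii)] Let $p+q=2$ and $g_2^0\ne0$. Suppose that $X_1$ is always observed and $X_2$ is observed with probability $\rho$. As $\rho\downarrow0$ with the centre fixed, $\Vs\asymp1$ and $\Vr\asymp1/\rho$.
\end{enumerate}
\end{proposition}

In (ii), the two minimax risks differ by a factor of order $\rho^{-2s/(2s+1)}$. If the density may be rough, the incomplete records improve on complete-case analysis by at most a bounded factor, however numerous they are. If it is smooth, they give a risk of the same order as with no missing data.

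\section{Conclusions}

We have replaced consistency in the additive partially linear model with missing covariates by optimal rates, a feasible normal limit, and the exact minimax risk of each nonlinear component. Complete records are not needed. Whether the oracle constant can be reached depends on the smoothness of the nuisance density in one coordinate.

The results have limits. They concern PEAR and not PRIME, and we have not studied finite-sample performance. We do not claim that $\check\beta$ is efficient. Theorem \ref{t2} needs bounded covariates that are missing completely at random, and errors with exponential tails. It leaves open the boundary case $t=t_0=s$, and the rough upper bound when the second part of (B3) fails.

\appendix
\section*{Supporting information}
\setcounter{section}{19}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

A piecewise polynomial $v$ on $L$ equal intervals satisfies $\|v\|_\infty\le(d+1)\sqrt L\|v\|$. Hence $\|\bm a_j(x)\|^2\lesssim K$ for $j\le p$. Summing over the resolutions $2^iL$ also gives
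\begin{equation}\label{sup}
\|g-\Pi_Lg\|_\infty\lesssim L^{1/2-s}\qquad\text{for }g\in\mathcal A^s(M),\ s>1/2 .
\end{equation}
In particular, such $g$ and $\Pi_Lg$ are uniformly bounded.

\subsection{Proof of Theorem \ref{t1}}

Stack the $\bm a_j(X_j)$ into $\bm a$, and put $G=\Var(\bm a)$ and $c=\Cov(\bm a,Y)$. The eigenvalues of $G$ lie between two positive constants. Indeed, by (A3), the variance of $\sum_{j\le p}v_j(X_j)$ is comparable to $\sum_j\|v_j\|^2$ when $\int v_j=0$. The variance of $\sum_{j\le p}v_j(X_j)+b^\top Z^{(2)}$ is at least a multiple of $\|b\|^2$, by conditioning on $Z^{(1)}$. The triangle inequality combines these two facts.

Put $b_K=c-G\dot\gamma$ and $\xi=\hat c-\hat G\dot\gamma-b_K$. Since $b_K=\Cov\{\bm a,\sum_{j\le p}(g_j-\dot g_j)\}$, we have $\|b_K\|\lesssim K^{-s}$. Whenever $\check\gamma$ is not reset,
\begin{equation}\label{exp}
\check\gamma-\dot\gamma=G^{-1}\xi-G^{-1}(\hat G-G)\hat G^{-1}\xi+\hat G^{-1}b_K .
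\end{equation}

By (A1), conditioning on $j,k\in R$ does not change the law of $X$. Also $\Cov\{\bm a_j(X_j),Y\mid j\in R\}=c_j$, because $E(\varepsilon\mid X,R)$ is a function of $R$. A sample covariance of $m\ge2$ copies of a centred pair $(A,A')$ is unbiased, with variance at most
\begin{equation}\label{cov}
\{E(A^2A'^2)+EA^2\,EA'^2\}/m .
\end{equation}
Each pairwise sample size is of order $n$, except with exponentially small probability.

Apply (\ref{cov}), after centring, with $A=v_j^\top\bm a_j$ and with $A'$ equal to $Y$ or to $\bm a_k^\top\dot\gamma_k$. Next apply it with $A$ a coordinate of $\bm a_j$ and $A'=v_k^\top\bm a_k$, and sum over the coordinates. Using (A1), (A3) and (\ref{sup}), we obtain for every fixed vector $v$
\begin{equation}\label{mom}
E(v^\top\xi)^2\lesssim\|v\|^2/n,\qquad E\|(\hat G-G)v\|^2\lesssim K\|v\|^2/n .
\end{equation}
Thus $\|\xi\|=O_p(\sqrt{K/n})$ and $\|\hat G-G\|_{\rm HS}=O_p(K/\sqrt n)=o_p(1)$. The probability of a reset tends to zero. For any deterministic linear maps $T=T_n$, (\ref{exp}) and (\ref{mom}) give
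\[
T(\check\gamma-\dot\gamma)=TG^{-1}\xi+O_p\big(\|T\|_{\rm HS}K/n+\|T\|K^{-s}\big),\qquad
E\|TG^{-1}\xi\|^2\lesssim\|T\|_{\rm HS}^2/n .
\]
The identity map gives (i). For (ii), take $T\gamma=\Pi_L(\bm a_j^\top\gamma_j)$, for which $\|T\|_{\rm HS}^2\lesssim L$, and use $K^{-s}=o(r_n)$.

For (iii), let $T$ select $\beta$. The remainder is $o_p(n^{-1/2})$ because $s>1$. By block inversion, $TG^{-1}(\bm a-E\bm a)=\sum_ju_{jK}(X_j)$, where $u_{jK}$ is defined like $u_j$ but with projection onto the sieve. Since $\Pi_K$ converges strongly to the identity, $u_{jK}\to u_j$ in $L_2$. Now $TG^{-1}\xi$ equals
\[
\sum_j\widehat\Cov_{jj}(u_{jK},Y)-\sum_{j,k}\widehat\Cov_{jk}(u_{jK},\bm a_k^\top\dot\gamma_k)
\]
minus its population counterpart. By (\ref{sup}) and (\ref{cov}), replacing $u_{jK}$ by $u_j$ and $\bm a_k^\top\dot\gamma_k$ by $g_k$ changes this difference by $o_p(n^{-1/2})$. The usual linearisation of these finitely many fixed sample covariances gives $n^{-1}\sum_i\psi_i+o_p(n^{-1/2})$. The central limit theorem finishes the proof.\qed

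\subsection{Proof of Lemma \ref{dual}}

By (B2), the density of $X$ and $E(\varepsilon^2\mid X)$ lie between positive constants. Integration by parts gives $E(\ell\mid X)=0$ and $E(\varepsilon\ell\mid X)=1$.

For feasible $\phi$ and $a\in\mathcal N$,
\[
f_1\sum_CE\{\phi_C\,E(\ell+a\mid O_C)\mid X_1\}=f_1E\{w\varepsilon(\ell+a)\mid X_1\}=1 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
1/I_a\le f_1\sum_CE(\phi_C^2\mid X_1)/\rho_C .
\end{equation}
Integrating gives $\int1/I_a\le\Vr$. By (A2), each term of $\{U-\sum_{k\ge2}g_k^0(X_k)\}/f_1(X_1)$ is a function of some $O_C$. Assigning the terms to patterns gives a feasible family for which the right side of (\ref{cs}) is bounded. Hence $I_a\ge c_0$ and $\Vr<\infty$.

Next, $\mathcal N_0$ is dense in $\mathcal N$. For $v\in L_2$ put
\[
v_1=v-\tanh(\varepsilon)\frac{E(v\varepsilon\mid X)}{E(\varepsilon\tanh\varepsilon\mid X)},\qquad v_2=v_1-E(v_1\mid X_1).
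\]
The map $v\mapsto v_2$ is bounded, takes values in $\mathcal N$ and fixes $\mathcal N$. By (B2), it sends smooth compactly supported functions into $\mathcal N_0$. Those functions are dense in $L_2$.

Take $a_i\in\mathcal N_0$ along which $\int I_a$ tends to its infimum over $\mathcal N_0$. This is a projection problem in the Hilbert space with squared norm $\sum_C\rho_CEv_C(O_C)^2$. So $E(\ell+a_i\mid O_C)$ converges in $L_2$ to some $v_C$, and $\sum_C\rho_Cv_C$ is orthogonal to $\mathcal N_0$, hence to $\mathcal N$.

The orthogonal complement of $\mathcal N$ consists of the sums $w(X)\varepsilon+b(X_1)$. Since $E(v_C\mid X_1)=0$, we get $\sum_C\rho_Cv_C=w_*(X)\varepsilon$. Therefore, for every $a\in\mathcal N$,
\begin{equation}\label{orth}
f_1\sum_C\rho_CE\{v_C\,E(\ell+a\mid O_C)\mid X_1\}=f_1E(w_*\mid X_1).
\end{equation}
Put $I_*=f_1\sum_C\rho_CE(v_C^2\mid X_1)$. Then $I_{a_i}\to I_*$ in $L_1$, so $I_*\ge c_0$. Taking $a=a_i$ in (\ref{orth}) and passing to the limit gives $f_1E(w_*\mid X_1)=I_*$. Thus $\phi_C=\rho_Cv_C/I_*(X_1)$ is feasible, and
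\[
\Vr\le\int1/I_*=\lim_i\int1/I_{a_i}\le\Vr .
\]

Finally, (\ref{orth}) with $a=0$ gives $I_0-I_*=f_1\sum_C\rho_CE\{(\ell_C-v_C)^2\mid X_1\}$. So $\Vs=\Vr$ exactly when $v_C=\ell_C$ for all $C$. By the projection theorem, this happens exactly when $\sum_C\rho_C\ell_C$ is orthogonal to $\mathcal N$, that is, when it has the form $w(X)\varepsilon$. Also $I_0$ is bounded, so $\Vs>0$.\qed

\subsection{Proof of Lemma \ref{poly}}

Let $\phi^*$ be feasible, with multiplier $w$. The density of $(U,X)$ with respect to $dy\otimes\nu$ is bounded below on bounded sets, and bounded above by a multiple of $e^{-|y|/M}$. By Fubini's theorem, for almost every $y$, the function $w\cdot(y-\sum_{k\ge2}g_k^0)$ belongs to $\mathcal H=\sum_{C\in\mathcal C}L_2(\nu_C)$. Using two values of $y$, we see that $w$ and $w\sum_{k\geq2}g_k^0$ both belong to $\mathcal H$.

\emph{Step 1: an algebraic relation.} The Hoeffding decomposition in the coordinates $k\ge2$ is the orthogonal sum $L_2(\nu)=\bigoplus_A\mathcal H_A$. Here $\mathcal H_A$ consists of the functions of $(x_1,x_A)$ that have zero $\nu_k$-integral for each $k\in A$. Call $A$ \emph{covered} if it is contained in a member of $\mathcal C$. Then $\mathcal H$ is the sum of the $\mathcal H_A$ over covered $A$, so $w=\sum_{A\text{ covered}}w_A$.

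For covered $A$ and $k\ge2$, call $(A,k)$ \emph{good} if $A\cup\{k\}$ is covered, and \emph{bad} otherwise. Put $\mu_k=\int g_k^0\,d\nu_k$ and $\tilde g_k=g_k^0-\mu_k$. Then
\[
w\sum_{k\geq2}g_k^0=\sum_{\rm good}w_Ag_k^0+\sum_{\rm bad}w_A\mu_k+\sum_{\rm bad}w_A\tilde g_k .
\]
The left side and the first two sums lie in $\mathcal H$. For a bad pair, $k\notin A$ and $w_A\tilde g_k\in\mathcal H_{A\cup\{k\}}$, which is orthogonal to $\mathcal H$. Hence
\begin{equation}\label{rel}
\sum_{\rm bad}w_A\tilde g_k=0 .
\end{equation}

\emph{Step 2: replacing $g_k^0$ by a free variable.} Let $P_k$ be the projection in $L_2(\nu_k)$ onto polynomials of degree at most $J$. If $\nu_k$ has finite support, use the representative of least degree.

If $k$ occurs in a bad pair $(A,k)$, then a maximal pattern containing $A$ omits $k$, so $\tilde g_k\ne0$ by (B3). For such $k$ define
\[
T_kv=P_kv+\frac{\langle v,\tilde g_k\rangle}{\|\tilde g_k\|^2}\,(z_k-P_kg_k^0).
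\]
This is a polynomial in $(x_k,z_k)$, and $T_k1=1$, $T_k\tilde g_k=z_k-\mu_k$. For all other $k$, including $k=1$, let $T_k=P_k$.

Put $T=\otimes_kT_k$, $W_A=Tw_A$ and $W=\sum_AW_A$. Each $W_A$ is a polynomial in $(x_1,x_A,z_A)$. Applying $T$ to (\ref{rel}) gives $\sum_{\rm bad}W_A(z_k-\mu_k)=0$. Consequently
\[
W\Big(y-\sum_{k\ge2}z_k\Big)=\sum_AyW_A-\sum_{\rm good}W_Az_k-\sum_{\rm bad}W_A\mu_k .
\]
Every term on the right involves only the variables of one pattern. Assign it to such a pattern, in a way that does not depend on $J$. This gives an exact family.

After the substitution $z_k=g_k^0(x_k)$, the operators $T_k$ are uniformly bounded and converge strongly to the identity as $J\to\infty$. So $W_A\to w_A$ in $L_2(\nu)$. The exact families therefore converge in $L_2$ to a family $\phi^w$ with sum $w\varepsilon$.

\emph{Step 3: the remainder.} The family $\phi^*-\phi^w$ has sum zero. Multiplication by $1\{|y|\le B\}$ preserves this, and changes the family arbitrarily little when $B$ is large. The truncated functions belong to $L_2(e^{-|y|/M}dy\otimes\nu)$. In that space, project them onto the polynomials of degree at most $J$ in each variable. This projection is a tensor product, so it maps a function of $(y,x_C)$ to a polynomial in $(y,x_C)$, and it preserves the zero sum. It converges to the identity, because polynomials are dense under a measure with exponential moments. Convergence in this space implies convergence at the centre. Adding these polynomials to those of Step 2 proves the lemma.\qed

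\subsection{Proof of Lemma \ref{pilot}}

Assumptions (A1)--(A4) hold uniformly over $\mathcal P_0(1/2)$ with smoothness $s_0$, so (\ref{exp}) and (\ref{mom}) apply. Write $\Delta_k=\Lambda_k+\Upsilon_k$ with $\Lambda_k=\bm a_k^\top(G^{-1}\xi)_k$. By (\ref{mom}),
\begin{equation}\label{lin}
E\|T\Lambda_k\|^2\lesssim\|T\|_{\rm HS}^2/n .
\end{equation}

Condition on the patterns, and suppose that all pairwise sample sizes are of order $n$. Up to the factor $m/(m-1)$, a sample covariance of $m$ observations is an average of products of centred variables minus a product of two averages. For a unit vector $v$, the function $v_j^\top\bm a_j$ has bounded variance and is $O(\sqrt K)$. The response has a bounded exponential moment given $X$. Bernstein's inequality therefore gives $|v^\top\xi|\lesssim\sqrt{\log n/n}$ with probability $1-O(n^{-3})$.

Apply this to the $O(K)$ coefficients of the $\Lambda_k$ in the local Legendre bases, and to the $q$ linear coordinates. With probability $1-O(n^{-2})$,
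\[
\|\xi\|+\max_k\|\Lambda_k\|_\infty\lesssim\sqrt{K\log n/n}\lesssim n^{-1/4}.
\]

We also use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Suppose that $A_1,\dots,A_m$ are independent centred matrices with dimensions at most $D$, that $\|A_i\|\le B$, and that $\|EA_iA_i^\top\|,\|EA_i^\top A_i\|\le v$. Then
\[
P\Big(\Big\|\sum_iA_i\Big\|\ge y\Big)\le2D\exp\{-y^2/(2mv+2By/3)\}.
\]
For the averages in $\hat G$, all of $D,B,v$ are $O(K)$. Hence $\|\hat G-G\|\lesssim\sqrt{K\log n/n}$ with probability $1-O(n^{-2})$.

On the intersection of these events there is no reset for large $n$. By (\ref{exp}) and (\ref{sup}),
\[
\|\Upsilon_k\|\lesssim K\log n/n+K^{-s_0}\lesssim K^{-s_0},\qquad\|\Upsilon_k\|_\infty\lesssim K^{1/2-s_0}.
\]
Part (b) follows, since $\|\Delta_k^2\|\le2\|\Lambda_k\|_\infty^2+2\|\Upsilon_k\|_\infty\|\Upsilon_k\|$. Off these events, the reset rule gives $\|\Delta_k\|^2\lesssim n$. Together with (\ref{lin}), this proves (a).\qed

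\subsection{Proof of Theorem \ref{t2}: upper bound}

Define $N=N(Q,V)$ by
\[
(2\pi N)^{2s+1}=\frac{\pi nQ(s+1)(2s+1)}{sV}.
\]
Then $N/n\asymp N^{-2s}\asymp r_n^2$ and $N=o(\sqrt n)$. Direct substitution gives
\begin{equation}\label{pin}
Q(2\pi N)^{-2s}+\frac Vn\cdot\frac{4s^2N}{(s+1)(2s+1)}=\frac{2sVN}{(s+1)n}=\Gamma(V)r_n^2 .
\end{equation}
Since $s_0>2s/(2s+1)$, the quantity $K^{-s_0}$ is $o(r_n)$, even after multiplication by any power of $\log n$.

Fix $\eta\in(0,1)$. In this subsection, constants in $\lesssim$ do not depend on $\eta$ or on the polynomials chosen below, while $c_\phi$ may. All bounds are uniform over $\mathcal P_t(\delta)$.

\emph{Step 1: choice of polynomials.} For a polynomial family $\phi$ with sum $\Phi$, and for any model in the class, put
\[
b(x)=f_1(x)E(\Phi\mid X_1=x),\qquad\tau(x)=f_1(x)E(\partial_y\Phi\mid X_1=x).
\]
The polynomials are evaluated at $y=U$, $x=X$, $z_k=g_k(X_k)$. We claim that $\phi$ can be chosen so that, for all sufficiently small $\delta$, every model in $\mathcal P_t(\delta)$ satisfies
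\begin{equation}\label{choice}
\sum_CE\phi_C^2/\rho_C\le V+\eta,\qquad\|\tau-1\|\le\eta .
\end{equation}
Both quantities are continuous under uniform perturbations of the $g_k$ and of $f/f^0$. It therefore suffices to obtain strict inequalities at the centre.

In the rough case, use Lemma \ref{poly} to approximate a nearly optimal feasible family by an exact family. Then $W\varepsilon$ is close to $w\varepsilon$ in $L_2$, so $\tau=f_1E(W\mid X_1)$ is close to $1$. Exactness gives $\Phi=W\varepsilon$ under \emph{every} model in the class. Hence $b=0$, and we put $P_b=0$.

In the smooth case, approximate $\rho_C\ell_C/I_0(X_1)$ in $L_2$ by polynomials in $(U,X_C)$, not involving $z$. The target family has variance sum $\Vs$. At the centre, integration by parts gives $\tau=f_1\sum_CE(\phi_C\ell\mid X_1)$. This expression equals $1$ for the target family. It is continuous from $L_2$ to $L_2$, because $E(\ell^2\mid X)\le M$. This proves the claim.

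In the smooth case $b$ need not vanish. However,
\[
b(x_1)=\iint\Phi\Big(e+\sum_{k\ge2}g_k(x_k),\,x\Big)f^0(x,e)\{1+a(x,e)\}\,de\,d\nu_{-1},
\]
which does not involve $g_1$. So $b=b_0+b_1$, with $\|b_0\|_{C^{t_1}}\le c_\phi$ and $\|b_1\|_{C^s}\le c_\phi\delta$, where $t_1=\min(t_0,d)>s$.

Subtract from each of $b_0,b_1$ a polynomial of degree at most $d$ that makes the relevant derivatives agree at $0$ and $1$. Let $P_b$ be the sum of these two polynomials. By Jackson's theorem, a periodic function $v$ is within a constant times $m^{-t}\|v\|_{C^t}$ of a trigonometric polynomial of degree $m$. Hence the part of $b-P_b$ with frequencies above $\eta N$ has norm at most
\begin{equation}\label{tail}
c_\phi\{(\eta N)^{-t_1}+\delta(\eta N)^{-s}\}.
\end{equation}
Decrease $\delta$ so that this is at most $\{\eta+o(1)\}r_n$.

\emph{Step 2: expansion.} Let $H=\sum_CH_{C,\phi_C'}$, where $\phi_C'$ is $\phi_C$ with $y$ replaced by $y-\alpha$. For large $n$, $H$ is a linear combination of the measures used to define $\mathcal L$. Write $H=(H^{(1)}+H^{(2)})/2$ according to the two halves.

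Let $\mathcal E$ be the event that all $n_{hC}$, $C\in\mathcal C$, are positive and that Lemma \ref{pilot}(b) holds for both halves. Then $P(\mathcal E^c)=O(n^{-2})$.

Condition on the patterns in $\mathcal I_h$ and on the other half, whose errors we denote by $\Delta_k$. By (B1), on $\mathcal E$ the conditional mean of $H^{(h)}$ has the Lebesgue density
\[
f_1(x)\,E\big[\Phi\big(U-\Delta_1(x),X,(g_k+\Delta_k)(X_k)_{k\geq2}\big)\mid X_1=x\big].
\]
By Taylor's formula, this density equals
\[
b-\tau\Delta_1+\sum_{k\ge2}T_k\Delta_k+\omega,\qquad
|\omega(x)|\le c_\phi\Big\{\Delta_1(x)^2+\sum_{k\ge2}\|\Delta_k\|^2\Big\}.
\]
Here $T_k:L_2(\nu_k)\to L_2[0,1]$ is a deterministic integral operator whose kernel is bounded by $c_\phi$. By Lemma \ref{pilot}(b), $\|\omega\|=o(r_n)$ on $\mathcal E$.

Write the conditionally centred part of $H^{(h)}$ as $\Xi^{(h)}+\Theta^{(h)}$, where $\Xi^{(h)}$ is its value when all $\Delta_k$ are zero. Using bars for averages over the two halves, we have on $\mathcal E$
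\begin{equation}\label{raw}
\bar g+H=g_1+b+(1-\tau)\bar\Delta_1+\sum_{k\ge2}T_k\bar\Delta_k+\bar\omega+\bar\Xi+\bar\Theta .
\end{equation}

The measures $\Xi^{(1)}$ and $\Xi^{(2)}$ are independent and have mean zero. Also $E(1\{n_{hC}>0\}/n_{hC})=\{2+o(1)\}/(n\rho_C)$. So, by (\ref{choice}), every Fourier coefficient of $\bar\Xi$ has second absolute moment at most $\{V+\eta+o(1)\}/n$.

The conditional variance of each Fourier coefficient of $\Theta^{(h)}$ is at most $c_\phi\max_k\|\Delta_k\|_\infty^2\sum_Cn_{hC}^{-1}$, whenever the other half satisfies Lemma \ref{pilot}(b). Hence the coefficients of $\bar\Theta1_{\mathcal E}$ have second moments $o(1/n)$, uniformly in the frequency.

\emph{Step 3: a good element of $\mathcal L$.} Put
\[
F=\sum_{m_j\le\eta N}B_j,\qquad S=\sum_{m_j>\eta N}\{1-(m_j/N)^s\}_+B_j .
\]
The multiplier of $I-F-S$ at frequency $m$ lies in $[0,(|m|/N)^s]$. Moreover, $\|F\|_{\rm HS}^2\lesssim\eta N+1$ and
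\[
\|S\|_{\rm HS}^2\le\{2N+o(N)\}\int_0^1(1-y^s)^2dy=\frac{4s^2N}{(s+1)(2s+1)}+o(N).
\]
Write $g_1=P+v$ as in the definition of $\mathcal S^s(Q)$. The function
\[
g^*=F\bar g+S(\bar g+H)+(I-F-S)P-SP_b
\]
belongs to $\mathcal L$. It depends on unknown quantities, but it is used only to bound $\operatorname{dist}(g_1,\mathcal L)$. By (\ref{raw}), on $\mathcal E$,
\begin{align*}
g^*-g_1={}&\{S\bar\Xi-(I-F-S)v\}+F\bar\Delta_1+S\{(1-\tau)\bar\Delta_1\}\\
&+S(b-P_b)+S\Big(\sum_{k\geq2}T_k\bar\Delta_k+\bar\omega+\bar\Theta\Big).
\end{align*}
We bound the mean squared norm of each of the five terms.
\begin{enumerate}
\item Since $\bar\Xi$ has mean zero, the first term contributes at most
\[
Q(2\pi N)^{-2s}+\{V+\eta+o(1)\}\|S\|_{\rm HS}^2/n .
\]
By (\ref{pin}), this is at most $\{\Gamma(V)+O(\eta)+o(1)\}r_n^2$.
\item By Lemma \ref{pilot}(a), the second term contributes $\{O(\eta)+o(1)\}r_n^2$.
\item The operator $\Delta\mapsto S\{(1-\tau)\Delta\}$ has norm at most $c_\phi$. Its squared Hilbert--Schmidt norm is $\|S\|_{\rm HS}^2\|1-\tau\|^2\lesssim\eta^2N$. By Lemma \ref{pilot}(a), the third term contributes $\{O(\eta^2)+o(1)\}r_n^2$.
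\item The fourth term is zero in the rough case. In the smooth case it contributes at most $\{\eta^2+o(1)\}r_n^2$, by (\ref{tail}).
\item On $\mathcal E$, the last term contributes $o(r_n^2)$, by Step 2 and Lemma \ref{pilot}(a) applied to the $T_k$.
\end{enumerate}
On $\mathcal E^c$ we use $\operatorname{dist}(g_1,\mathcal L)\le\|g_1\|\lesssim1$. Minkowski's inequality now gives
\[
E\operatorname{dist}(g_1,\mathcal L)^2\le\{\Gamma(V)+O(\sqrt\eta)+o(1)\}r_n^2 .
\]

\emph{Step 4: aggregation.} By orthogonality,
\[
\|\hat g_1-g_1\|^2=\operatorname{dist}(g_1,\mathcal L)^2+\|\Pi_{\mathcal L}(\check g_1^{(0)}-g_1)\|^2 .
\]
The space $\mathcal L$ is independent of $\mathcal I_0$. Apply Lemma \ref{pilot}(a) conditionally on $\mathcal L$, with sample size $\lceil n/\log n\rceil$. The mean of the last term is at most $n^{-s_0}$ times a power of $\log n$, which is $o(r_n^2)$. Since $\eta$ is arbitrary, the left side of (\ref{up}) is at most $\Gamma(V)$. The reverse inequality follows from (\ref{low}).\qed

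\subsection{Proof of Theorem \ref{t2}: lower bound}

We use the van Trees approach to Pinsker's bound \cite{BL,GL}, perturbing $g_1$ and the density together.

Fix $\delta$ and a small $\eta>0$. In the smooth case take $a=0$. In the rough case use Lemma \ref{dual} to take $a\in\mathcal N_0$ with $\int1/I_a\ge V-\eta$. The function $I_a$ is bounded, and $I_a\ge c_0$. A Fej\'er mean $\lambda$ of $I_a^{-1/2}$ of sufficiently high order is therefore a positive trigonometric polynomial with
\[
\|\lambda\|_\infty^2\le1/c_0,\qquad\int|\lambda^2I_a-1|\le\eta,\qquad|V_\lambda-V|\le2\eta,\quad\text{where }V_\lambda=\|\lambda\|^2 .
\]
In this subsection $N=N((1-\eta)Q,V_\lambda)$.

\emph{Step 1: the submodel and the prior.} Let $\varphi_\iota$ run through $\sqrt2\cos2\pi mx$ and $\sqrt2\sin2\pi mx$ for $\eta N\le m<N$. Put $u_\theta=\lambda\sum_\iota\theta_\iota\varphi_\iota$. For large $n$ it has mean zero. Consider the models
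\[
\alpha=0,\qquad g_1=u_\theta,\qquad g_k=g_k^0\ \ (k\ge2),\qquad f=f^0\{1+u_\theta(x_1)a\}.
\]
Let $\theta_\iota=\sigma_m\zeta_\iota$, where $m$ is the frequency of $\varphi_\iota$ and $\sigma_m^2=\{(N/m)^s-1\}/n$. The $\zeta_\iota$ are independent, with a smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density has these properties.

On the whole support of the prior, $\|u_\theta\|_\infty=O(N/\sqrt n)\to0$ and $\|u_\theta\|^2=O(r_n^2)$. Since $a\in\mathcal N_0$, for large $n$ the function $f$ is a density, it has $E(\varepsilon\mid X)=0$, and its $X_1$-marginal is $f_1$.

The squared Sobolev norm of $u_\theta$ is a nonnegative quadratic form in $\zeta$. Since $\lambda$ has fixed degree, its mean is
\[
\{2+o(1)\}V_\lambda\sum_m\sigma_m^2(2\pi m)^{2s}\le(1-\eta)Q+o(1).
\]
Its matrix has bounded trace and operator norm $O(N^{2s}/n)\to0$. So its variance tends to zero, and $u_\theta\in\mathcal S^s(Q)$ with probability tending to one.

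Hoeffding's inequality on a grid gives $\|u_\theta\|_\infty=O_p(\sqrt{N\log n/n})$. In the rough case, Bernstein's inequality for trigonometric polynomials then yields
\[
\|u_\theta a\|_t=O_p(N^{t-s}\sqrt{\log n})=o_p(1).
\]
This is the only place where $t<s$ is used. In both cases, the prior gives $\mathcal P_t(\delta)$ probability tending to one.

Projecting an estimator onto an $L_2$ ball of radius $O(r_n)$ that contains every $u_\theta$ does not increase its loss in the submodel. After this projection, parameters outside $\mathcal P_t(\delta)$ contribute $o(r_n^2)$ to the Bayes risk. It therefore suffices to bound the Bayes risk from below.

\emph{Step 2: information.} Given $X_1=x$, the law of $(Y,X_{-1})$ depends on $\theta$ only through $u=u_\theta(x)$. Its density $p_u$ is $f^0(1+ua)/f_1$, evaluated at $e=y-u-\sum_{k\geq2}g_k^0(x_k)$. The score for $u$ is
\[
\dot p_u/p_u=\ell+\frac{a-u\,\partial_ea}{1+ua}.
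\]
It has mean zero and uniformly bounded second moment given $X_1$.

Let $I_a(x,u)$ be $f_1(x)$ times the conditional information for $u$ in $(Y,X_C)$, summed over $C\in\mathcal C$ with weights $\rho_C$. It is bounded, and $I_a(x,0)=I_a(x)$. It is also continuous at $u=0$. Indeed, by continuity of translation, $p_u$, $\dot p_u$ and $\dot p_u^2/p_u$ converge in $L_1$ as $u\to0$. So do their integrals over the unobserved coordinates. For those integrals, $(\int\dot p_u)^2/\int p_u\le\int\dot p_u^2/p_u$, and the generalised dominated convergence theorem applies.

The patterns in $\mathcal C$ thus contribute to the information matrix of one observation the matrix with entries
\[
\int\varphi_\iota\varphi_{\iota'}\lambda^2I_a(x,u_\theta(x))\,dx .
\]
Its prior average is at most $\mathbf I+\mathbf E_1$, where $\mathbf E_1\succeq0$ is the prior average of the same matrix with $\lambda^2I_a$ replaced by $|\lambda^2I_a-1|$. Since $\sum_\iota\varphi_\iota^2\le2N$, dominated convergence gives $\tr\mathbf E_1\le2N\{\eta+o(1)\}$.

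The patterns that omit $X_1$ contribute at most the information $\mathbf E_2$ in $(Y,X_{-1})$. With $\chi=\lambda(X_1)\dot p_u/p_u$, we have
\[
\tr\mathbf E_2=E\sum_\iota\{E(\varphi_\iota(X_1)\chi\mid Y,X_{-1})\}^2 .
\]
On $\{|Y|\le B\}$, the conditional density of $X_1$ given $(Y,X_{-1})$ is at most some $c_B$. By Bessel's inequality, the sum there is at most $c_BE(\chi^2\mid Y,X_{-1})$. On $\{|Y|>B\}$ it is at most $2NE(\chi^2\mid Y,X_{-1})$. Also $E(\chi^21\{|Y|>B\})\to0$ as $B\to\infty$, uniformly in $\theta$ and $n$. Hence $\tr\mathbf E_2=o(N)$ uniformly.

The prior-averaged information of one observation therefore satisfies
\[
\mathbf F\preceq\mathbf I+\mathbf E,\qquad\mathbf E\succeq0,\qquad\tr\mathbf E\le2N\{\eta+o(1)\}.
\]

\emph{Step 3: the Bayes risk.} We use the following form of the van Trees inequality \cite{GL}. Suppose that the likelihood is absolutely continuous in each coordinate of $\theta$, with centred scores and prior-averaged information $n\mathbf F$. Suppose that the prior has a smooth compactly supported density with information $\mathbf J$. Then every estimator satisfies
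\[
E(\tilde\theta-\theta)(\tilde\theta-\theta)^\top\succeq(n\mathbf F+\mathbf J)^{-1}.
\]

We may project $\tilde g$ onto the span of the $\lambda\varphi_\iota$. The loss then becomes $(\tilde\theta-\theta)^\top\mathbf W(\tilde\theta-\theta)$, where $\mathbf W=(\int\lambda^2\varphi_\iota\varphi_{\iota'})$. We have $\|\mathbf W\|\le1/c_0$. The two diagonal entries of $\mathbf W$ at each frequency sum to $2V_\lambda$.

Put $\mathbf M=\operatorname{diag}\{n+(1+\eta)\sigma_m^{-2}\}\succeq n\mathbf I$. Then
\[
(n\mathbf F+\mathbf J)^{-1}\succeq(\mathbf M+n\mathbf E)^{-1}\succeq\mathbf M^{-1}-n\mathbf M^{-1}\mathbf E\mathbf M^{-1}.
\]
So the Bayes risk is at least
\begin{align*}
\tr(\mathbf W\mathbf M^{-1})-\frac{\tr\mathbf E}{c_0n}
&\ge\frac{2V_\lambda}{(1+\eta)n}\sum_{\eta N\le m<N}\{1-(m/N)^s\}-\frac{2N\{\eta+o(1)\}}{c_0n}\\
&\ge\frac{2N}n\Big\{\frac{V_\lambda}{1+\eta}\Big(\frac s{s+1}-\eta\Big)-\frac\eta{c_0}-o(1)\Big\}.
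\end{align*}
Divide by $r_n^2$, let $n\to\infty$, and then let $\eta\downarrow0$. By (\ref{pin}), the limit is $\Gamma(V)$.\qed

\subsection{Proof of Proposition \ref{p1}}

(i) Let $\sigma^2=\Var\varepsilon$, $\mu=\sum_{k\ge2}g_k^0(X_k)$ and $D_C=\mu-E(\mu\mid O_C)$. Then $\sigma^2\ell_C=\varepsilon+D_C$. By Lemma \ref{dual}, the two variances agree exactly when $\sum_C\rho_CD_C$ has the form $w(X)\varepsilon$. This sum is bounded, while $\varepsilon$ is unbounded given $X$, so it must then vanish.

Since $E(\mu D_C)=ED_C^2$, the sum vanishes exactly when every $D_C$ does. The law of $(U,X)$ is equivalent to $dy\otimes\nu$. Hence $D_C=0$ exactly when $\mu$ is a function of $x_C$, that is, when $g_k^0=0$ for all $k\notin C$.

(ii) We have $E(U\ell_C\mid X_1)=E(U\ell\mid X_1)=1$ for both patterns. So $I_0\ge f_1/E(U^2\mid X_1)$. Also $I_0\le Mf_1$, and therefore $\Vs\asymp1$. Using only complete records, with $w=1/f_1$, gives $\Vr\lesssim1/\rho$.

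Conversely, a feasible family has $\phi_{\{1,2\}}=w\varepsilon-\phi_{\{1\}}(U,X_1)$. The density of $(U,X)$ is bounded below for $|y|\le1$. Hence
\begin{align*}
E\phi_{\{1,2\}}^2&\gtrsim\int_0^1\!\int_{-1}^1\Var_{\nu_2}(yw-wg_2^0)\,dy\,dx_1\\
&\gtrsim\int_0^1\{\Var_{\nu_2}(w)+\Var_{\nu_2}(wg_2^0)\}\,dx_1\gtrsim\|w\|^2 .
\end{align*}
The last step uses
\[
\Big|\int w\,d\nu_2\Big|\operatorname{sd}_{\nu_2}(g_2^0)\le\operatorname{sd}_{\nu_2}(wg_2^0)+\|g_2^0\|_\infty\operatorname{sd}_{\nu_2}(w).
\]
The normalisation in (\ref{feas}) forces $\|w\|\gtrsim1$. Thus $\Vr\gtrsim1/\rho$.\qed

\end{document}
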